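\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dini}{\overline{D}J}

\begin{document}

\title[A short proof of Bouligand-type optimality conditions]
{A short proof of the Bouligand-type optimality conditions for a nonsmooth
semilinear elliptic control problem with distributed and boundary control
constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 49K20; Secondary: 49J52, 35J25}
\keywords{Optimality condition, Nonsmooth semilinear elliptic equation,
Control constraint, Energy estimate, Strong stationarity}

\begin{abstract}
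We consider a tracking-type control problem for a semilinear Robin problem on a
bounded planar Lipschitz domain. The nonlinearity is monotone and $C^1$ up to
one kink, and the distributed and boundary controls obey pointwise upper bounds.
Nhu and Son showed that a local minimizer satisfies a left and, unless it
coincides with the upper bound, a right optimality system. Each system contains
a nonnegative multiplier supported where the state takes the kink value. We give
a short proof of their theorem, consisting of one energy estimate and one
Hilbert space projection. It uses neither a differentiability property of the
control-to-state operator nor a maximum principle. The two systems are obtained
by the same argument, and the exception for the right one is removed. Strong
stationarity follows when the kink set meets the active set of the distributed
constraint in a null set.
\end{abstract}

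\maketitle

\section{Introduction}

When the state equation of an optimal control problem contains a
nondifferentiable term, the control-to-state operator $S$ is in general only
directionally differentiable, and the usual adjoint calculus is unavailable.
Smoothing the equation and passing to the limit leads to conditions of Clarke
type; see \cite{Barbu,CCMW}. The more informative strong stationarity conditions
also prescribe a sign on the set where the nonsmoothness is active. For a
semilinear elliptic equation without control constraints they were derived in
\cite{CCMW}. With control constraints they are known under constraint
qualifications; see \cite{Wachsmuth} for the obstacle problem and \cite{Betz}
for nonsmooth equations.

Nhu and Son \cite[Thm.~2.2]{NS} found sign conditions that need no constraint
qualification. They linearize the state equation with the left or with the right
slope at the kink, which gives two solution operators $G_-$ and $G_+$. Each of
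the associated adjoint equations contains a nonnegative $L^2$-multiplier
supported on the kink set of the optimal state. These systems resemble the
$A_\beta$-stationarity systems for complementarity problems in Lebesgue spaces,
for which multipliers may fail to exist even when the data are linear
\cite{HW}.

The only proof of this theorem that we know is the one in \cite{NS}. It uses the
strong maximum principle and a countability argument to construct two monotone
sequences of admissible controls at which $S$ is G\^ateaux differentiable, and
it identifies $G_\pm$ as the limits of the derivatives. It then studies
difference quotients of $S$ with moving base points and two small parameters.
Their limits are expressed through the directional derivative of $S$ and are
estimated by splitting the domain into four varying sets. The multipliers are
finally obtained by subdifferential calculus.

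The purpose of this paper is to show that these constructions can be dispensed
with. Let $\bar w$ be the optimal pair of controls and $\bar y$ its state. We
insert the function $\bar y+\tau G_\pm h$ into the \emph{nonlinear} equation for
the control $\bar w+\tau h$. The defect is explicit, and by monotonicity it
bounds the distance to the true state (Lemma~\ref{lem:energy}). We then choose
multipliers that minimize the residual of the optimality system. If this
residual were nonzero, its negative would yield a feasible descent direction.

The bound in Lemma~\ref{lem:energy} is the one that results from
\cite[Lems.~4.4 and 4.7]{NS}, and the idea of deriving multipliers from it by
convexity is also from that paper. Our main contribution is the direct proof of
this bound. Majorizing a directional derivative by a support function, and
reading off a descent direction from an element of least norm, are classical
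devices of nonsmooth optimization; see \cite{Pshenichnyi,Demyanov}. For the main
theorem, all that we quote from elliptic theory is the coercivity of the Robin
form and the existence of continuous weak solutions.

Section~\ref{sec:setting} describes the problem and states the results.
Section~\ref{sec:S} contains the energy estimate, and Section~\ref{sec:proofs}
completes the proofs. An appendix recalls a fact on level sets, which is needed
only for strong stationarity.

\section{Setting, assumptions, notation, and main results}\label{sec:setting}

Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain with boundary
$\Gamma$. The problem studied in \cite{NS} is to minimize
\begin{equation}\tag{P}\label{eq:P}
J(u,v)=\frac12\norm{y-y_\Omega}_{L^2(\Omega)}^2
+\frac\alpha2\norm{y-y_\Gamma}_{L^2(\Gamma)}^2
+\frac{\kappa_\Omega}2\norm{u}_{L^2(\Omega)}^2
+\frac{\kappa_\Gamma}2\norm{v}_{L^2(\Gamma)}^2
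\end{equation}
over
\[
U_{ad}:=\{(u,v)\in L^2(\Omega)\times L^2(\Gamma)\mid
u\le u_b \text{ a.e. in }\Omega,\ v\le v_b\text{ a.e. on }\Gamma\},
\]
where the state $y=S(u,v)$ solves
\begin{equation}\label{eq:state}
-\Delta y+d(y)=u\quad\text{in }\Omega,\qquad
\partial_\nu y+by=v\quad\text{on }\Gamma.
\end{equation}
The following assumptions, which are those of \cite{NS}, are in force in all
statements.
\begin{itemize}
\item[(A1)] $\alpha\ge0$, $\kappa_\Omega,\kappa_\Gamma>0$,
$y_\Omega\in L^2(\Omega)$, and $y_\Gamma\in L^2(\Gamma)$.
\item[(A2)] $u_b\in L^2(\Omega)\cup\{\infty\}$ and
$v_b\in L^2(\Gamma)\cup\{\infty\}$.
\item[(A3)] $b\in L^\infty(\Gamma)$ and $b\ge b_0$ a.e. for a constant $b_0>0$.
\item[(A4)] $d=d_1$ on $(-\infty,\bar t\,]$ and $d=d_2$ on $(\bar t,\infty)$,
where $d_1,d_2$ are nondecreasing $C^1$-functions with
$d_1(\bar t)=d_2(\bar t)$.
\end{itemize}

\medskip
\noindent\emph{Notation.}
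We regard $U:=L^2(\Omega)\times L^2(\Gamma)$ as the $L^2$-space over the
disjoint union of $\Omega$ and $\Gamma$. Inequalities, minima, and positive
parts $h^+$ in $U$ are taken pointwise a.e. The scalar products of
$L^2(\Omega)$, $L^2(\Gamma)$, and $U$ carry the subscripts $\Omega$, $\Gamma$,
and $U$. We write $w=(u,v)$, $w_b=(u_b,v_b)$,
$\kappa w=(\kappa_\Omega u,\kappa_\Gamma v)$, and
$\iota\varphi=(\varphi,\varphi|_\Gamma)\in U$ for $\varphi\in H^1(\Omega)$. With
\[
B(y,\varphi):=\int_\Omega\nabla y\cdot\nabla\varphi\,dx+(by,\varphi)_\Gamma,
\]
the weak form of \eqref{eq:state} is
\begin{equation}\label{eq:weak}
B(y,\varphi)+(d(y),\varphi)_\Omega=(w,\iota\varphi)_U
\quad\text{for all }\varphi\in H^1(\Omega).
\end{equation}

We use two textbook facts. First, by (A3) and Friedrichs' inequality there is
$c_0>0$ with
\begin{equation}\label{eq:coercive}
B(\varphi,\varphi)\ge c_0\norm{\varphi}_{H^1(\Omega)}^2
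\quad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
Second, for every $w\in U$, equation \eqref{eq:weak} has a unique solution in
$Y:=H^1(\Omega)\cap C(\overline\Omega)$, and so does the linear equation in
which $d(y)$ is replaced by $ay$ with $0\le a\in L^\infty(\Omega)$; see
\cite[Sec.~4.2, in particular Thm.~4.7]{Troltzsch}.

Fix $\bar w=(\bar u,\bar v)\in U_{ad}$, and put
\[
\bar y:=S(\bar w),\qquad M:=\{x\in\Omega\mid\bar y(x)=\bar t\},\qquad
j:=d_2'(\bar t)-d_1'(\bar t).
\]
The left and right coefficients
\[
a_-:=\1_{\Omega\setminus M}\,d'(\bar y)+\1_M\,d_1'(\bar t),\qquad
a_+:=\1_{\Omega\setminus M}\,d'(\bar y)+\1_M\,d_2'(\bar t)
\]
are bounded and nonnegative. We call $\bar w$ \emph{B-stationary} if
\begin{equation}\label{eq:B}
\Dini(\bar w;h):=\limsup_{\tau\to0^+}\frac{J(\bar w+\tau h)-J(\bar w)}{\tau}\ge0
\quad\text{for all }h\in U_{ad}-\bar w.
\end{equation}
The inequality then also holds for all positive multiples of such $h$. Since
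$U_{ad}$ is convex, every local minimizer is B-stationary. The upper limit in
\eqref{eq:B} is known to be a limit, but we shall not need this.

The main theorem contains \cite[Thm.~2.2]{NS}, where the system with the
subscript $+$ is asserted only for $\bar w\ne w_b$.

\begin{theorem}\label{thm:main}
Let $\bar w$ be a local minimizer of \eqref{eq:P} or, more generally, a
B-stationary point. Then, for each choice of the sign, there are $p_\pm\in Y$,
$\zeta_\pm=(\zeta_{\pm,\Omega},\zeta_{\pm,\Gamma})\in U$, and
$\mu_\pm\in L^2(\Omega)$ such that
\begin{subequations}\label{eq:system}
\begin{gather}
p_\pm+\kappa_\Omega\bar u+\zeta_{\pm,\Omega}=0\ \text{ in }\Omega,\qquad
p_\pm+\kappa_\Gamma\bar v+\zeta_{\pm,\Gamma}=0\ \text{ on }\Gamma,
\label{eq:gradient}\\
\zeta_\pm\ge0,\qquad
\zeta_{\pm,\Omega}=0\ \text{ a.e. in }\{\bar u<u_b\},\qquad
\zeta_{\pm,\Gamma}=0\ \text{ a.e. on }\{\bar v<v_b\},
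\label{eq:compl}\\
\mu_\pm\ge0,\qquad\operatorname{supp}\mu_\pm\subset\{\bar y=\bar t\},
\label{eq:support}
\end{gather}
\end{subequations}
and
\begin{equation}\label{eq:adjoint}
\left\{
\begin{aligned}
-\Delta p_\pm+a_\pm p_\pm
&=\bar y-y_\Omega\mp|d_1'(\bar t)-d_2'(\bar t)|\,\mu_\pm&&\text{in }\Omega,\\
\partial_\nu p_\pm+bp_\pm&=\alpha(\bar y-y_\Gamma)&&\text{on }\Gamma.
\end{aligned}
\right.
\end{equation}
\end{theorem}

As $\bar y$ is continuous, the support condition means that $\mu_\pm=0$ a.e. in
$\Omega\setminus M$. The theorem is proved in Section~\ref{sec:proofs}, together
with the following supplement.

\begin{theorem}[{cf. \cite[Thm.~2.3]{NS}}]\label{thm:upper}
If $\bar w=w_b$ is B-stationary, then one can take $\mu_-=0$. That is, the
solution $p_-$ of \eqref{eq:adjoint} with $\mu_-=0$ satisfies
$-p_-/\kappa_\Omega\ge u_b$ a.e. in $\Omega$ and $-p_-/\kappa_\Gamma\ge v_b$
a.e. on $\Gamma$.
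\end{theorem}

Strong stationarity is obtained by comparing the two systems. We follow the
argument of \cite{NS}, shortened by working with the difference $p_--p_+$.

\begin{theorem}[{cf. \cite[Thms.~2.5 and 2.6(b)]{NS} and \cite{Betz}}]
\label{thm:strong}
Let $\bar w$ be B-stationary, and suppose that $M\cap\{\bar u=u_b\}$ is a null
set. Then there are $p\in Y$ and $\zeta\in U$ satisfying \eqref{eq:gradient}
and \eqref{eq:compl}, and $a\in L^\infty(\Omega)$ lying a.e. between $a_-$ and
$a_+$ (that is, in the Clarke subdifferential $\partial_Cd(\bar y)$), such that
\begin{gather*}
-\Delta p+ap=\bar y-y_\Omega\quad\text{in }\Omega,\qquad
\partial_\nu p+bp=\alpha(\bar y-y_\Gamma)\quad\text{on }\Gamma,\\
[d_1'(\bar t)-d_2'(\bar t)]\,p\ge0\quad\text{a.e. in }M.
\end{gather*}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} and set $p:=p_-$, $\zeta:=\zeta_-$. By the
hypothesis, $\zeta_{\pm,\Omega}=0$ and hence $p_-=p_+$ a.e. in $M$. Since
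\[
-\Delta(p_--p_+)=a_+p_+-a_-p_-+|j|(\mu_-+\mu_+)\quad\text{in }\Omega,
\]
Lemma~A in the appendix gives $-jp=|j|(\mu_-+\mu_+)\ge0$ a.e. in $M$. This is
the sign condition. Let $\theta:=\mu_-/(\mu_-+\mu_+)$ where the denominator is
positive, and $\theta:=0$ elsewhere. Then $0\le\theta\le\1_M$ and
$j\theta p=-|j|\mu_-$ a.e. in $\Omega$. By \eqref{eq:adjoint}, the function
$a:=a_-+j\theta$ has the required properties.
\end{proof}

\section{The control-to-state operator and its one-sided linearizations}
\label{sec:S}

From now on we fix a sign $\sigma\in\{-,+\}$, which stands for $-1$ or $+1$ in
formulas. For $h\in U$, let $z=G_\sigma h\in Y$ be the solution of
\begin{equation}\label{eq:linear}
B(z,\varphi)+(a_\sigma z,\varphi)_\Omega=(h,\iota\varphi)_U
\quad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
The coefficient $a_\sigma$ is the slope of $d$ at $\bar y$ in the direction $z$,
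except at the points of $M$ where $\sigma z<0$. More precisely, (A4) gives,
pointwise in $\Omega$,
\begin{equation}\label{eq:pointwise}
\lim_{\tau\to0^+}\frac{d(\bar y+\tau z)-d(\bar y)}{\tau}=a_\sigma z+jg,
\qquad\text{where}\quad g:=\1_M\,(-\sigma z)^+.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $h\in U$, let $z$ and $g$ be as above, and for $\tau>0$ define
$e_\tau\in Y$ by $S(\bar w+\tau h)=\bar y+\tau z+\tau e_\tau$. Then
\[
\limsup_{\tau\to0^+}\norm{e_\tau}_{H^1(\Omega)}
\le\frac{|j|}{c_0}\norm{g}_{L^2(\Omega)}.
\]
\end{lemma}

\begin{proof}
Put $r_\tau:=\tau^{-1}[d(\bar y+\tau z)-d(\bar y)]-a_\sigma z$. From
\eqref{eq:weak} for $\bar w+\tau h$, subtract \eqref{eq:weak} for $\bar w$ and
$\tau$ times \eqref{eq:linear}. After division by $\tau$, this gives
\[
B(e_\tau,\varphi)
+\frac1\tau\bigl(d(\bar y+\tau z+\tau e_\tau)-d(\bar y+\tau z),\varphi\bigr)_\Omega
=-(r_\tau,\varphi)_\Omega.
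\]
Take $\varphi=e_\tau$. The second term is nonnegative because $d$ is
nondecreasing, so \eqref{eq:coercive} yields
$c_0\norm{e_\tau}_{H^1(\Omega)}\le\norm{r_\tau}_{L^2(\Omega)}$. The functions
$r_\tau$, $0<\tau\le1$, are uniformly bounded, since $\bar y$ and $z$ are
bounded and $d$ is locally Lipschitz. By \eqref{eq:pointwise} and dominated
convergence, $r_\tau\to jg$ in $L^2(\Omega)$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{An auxiliary result}

Define
\[
\ell(\varphi):=(\bar y-y_\Omega,\varphi)_\Omega
+\alpha(\bar y-y_\Gamma,\varphi)_\Gamma,\qquad
R:=\frac{1}{c_0}\norm{\ell}_{H^1(\Omega)^*}.
\]
We look for the multiplier $\mu_\sigma$ in the set
\[
K:=\{\mu\in L^2(\Omega)\mid\mu\ge0,\ \mu=0\text{ a.e. in }\Omega\setminus M,\
\norm{\mu}_{L^2(\Omega)}\le R\}.
\]
For $\mu\in L^2(\Omega)$, let $p(\mu)\in Y$ be the solution of the adjoint
equation \eqref{eq:adjoint} with the sign $\sigma$ and the multiplier $\mu$,
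that is,
\begin{equation}\label{eq:adjoint-weak}
B(p(\mu),\varphi)+(a_\sigma p(\mu),\varphi)_\Omega
=\ell(\varphi)+|j|(\mu,-\sigma\varphi)_\Omega
\quad\text{for all }\varphi\in H^1(\Omega).
\end{equation}
Finally, set $q(\mu):=\iota p(\mu)+\kappa\bar w\in U$.

\begin{lemma}\label{lem:majorant}
For every $h\in U$ there is $\mu\in K$ with $\Dini(\bar w;h)\le(q(\mu),h)_U$.
If $\sigma G_\sigma h\ge0$ a.e. in $M$, then one can take $\mu=0$.
\end{lemma}

\begin{proof}
Let $z$, $g$, and $e_\tau$ be as in Lemma~\ref{lem:energy}. Choose
$\mu:=Rg/\norm{g}_{L^2(\Omega)}$, or $\mu:=0$ if $g=0$. Then $\mu\in K$ and
$(\mu,-\sigma z)_\Omega=R\norm{g}_{L^2(\Omega)}$. Since $e_\tau$ stays bounded
in $H^1(\Omega)$ as $\tau\to0^+$, expanding the squares in $J$ gives
\[
\frac{J(\bar w+\tau h)-J(\bar w)}{\tau}
=\ell(z)+\ell(e_\tau)+(\kappa\bar w,h)_U+O(\tau).
\]
By Lemma~\ref{lem:energy},
$\limsup_{\tau\to0^+}\ell(e_\tau)\le|j|R\norm{g}_{L^2(\Omega)}$, and therefore
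\[
\Dini(\bar w;h)\le\ell(z)+|j|(\mu,-\sigma z)_\Omega+(\kappa\bar w,h)_U.
\]
Testing \eqref{eq:adjoint-weak} with $z$ and \eqref{eq:linear} with $p(\mu)$
shows that the first two terms on the right add up to $(\iota p(\mu),h)_U$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A:=\{\bar w=w_b\}\subset\Omega\cup\Gamma$ be the active set. Condition
\eqref{eq:compl} describes the closed convex cone
\[
N:=\{\zeta\in U\mid\zeta\ge0,\ \zeta=0\text{ a.e. outside }A\}.
\]
It suffices to find $\mu\in K$ and $\zeta\in N$ with $q(\mu)+\zeta=0$, for then
$(p_\sigma,\zeta_\sigma,\mu_\sigma):=(p(\mu),\zeta,\mu)$ satisfies
\eqref{eq:system} and \eqref{eq:adjoint}.

The set $K$ is nonempty, bounded, closed, and convex, and the map
$q\colon L^2(\Omega)\to U$ is affine and, by \eqref{eq:coercive}, continuous.
Hence $q(K)$ is convex and weakly compact, and $q(K)+N$ is convex and closed.
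Let $-h$ be the element of least norm in $q(K)+N$. We must show that $h=0$. The
variational inequality for this projection reads
\begin{equation}\label{eq:projection}
(q(\mu)+\zeta,h)_U\le-\norm{h}_U^2
\quad\text{for all }\mu\in K,\ \zeta\in N.
\end{equation}

Since $N$ is a cone, \eqref{eq:projection} forces $(\zeta,h)_U\le0$ for all
$\zeta\in N$. The choice $\zeta=\1_Ah^+$ gives $h\le0$ a.e. on $A$. The
truncations
\[
h_n:=\min\{h,\,n(w_b-\bar w)\},\qquad n\ge1,
\]
therefore converge to $h$ a.e., and also in $U$ because $|h_n|\le|h|$. Moreover,
$\bar w+h_n/n\in U_{ad}$. Let $\mu_n\in K$ be given by Lemma~\ref{lem:majorant}
for the direction $h_n$. By \eqref{eq:B}, and by \eqref{eq:projection} with
$\zeta=0$,
\[
0\le\Dini(\bar w;h_n)\le(q(\mu_n),h_n)_U
\le-\norm{h}_U^2+\norm{q(\mu_n)}_U\norm{h_n-h}_U.
\]
As $q(K)$ is bounded, letting $n\to\infty$ yields $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
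Here $U_{ad}-\bar w=\{h\in U\mid h\le0\}$. Take $\sigma=-$, $h\le0$, and
$z=G_-h$. Testing \eqref{eq:linear} with $z^+$ gives
$c_0\norm{z^+}_{H^1(\Omega)}^2\le(h,\iota z^+)_U\le0$, so $z\le0$. By
\eqref{eq:B} and the last assertion of Lemma~\ref{lem:majorant},
$(q(0),h)_U\ge0$. Since $h\le0$ was arbitrary, $q(0)\le0$, which is the claim.
\end{proof}

\begin{remark}\label{rem:convex}
Theorem~\ref{thm:main} remains true for an arbitrary convex set
$U_{ad}\subset U$ if \eqref{eq:compl} is replaced by $\zeta_\pm\in N$, where now
\[
N:=\{\zeta\in U\mid(\zeta,w-\bar w)_U\le0\text{ for all }w\in U_{ad}\}.
\]
Indeed, the form of $U_{ad}$ was used only to construct $h_n$. In the general
case, \eqref{eq:projection} shows that $h$ lies in the polar cone of $N$. By the
bipolar theorem this cone is the closure of
$\bigcup_{\lambda>0}\lambda(U_{ad}-\bar w)$, so we can choose $h_n\to h$ in this
union and conclude as before. In particular, this covers bilateral bounds, which
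are deferred to later work in \cite{NS}.
\end{remark}

\section{Conclusions}

Under (A1)--(A4), the left and right optimality systems of \cite{NS} hold at
every B-stationary point of \eqref{eq:P}. They follow from an energy estimate at
that point and a projection in the control space, and the multipliers can be
chosen with $\norm{\mu_\pm}_{L^2(\Omega)}\le R$. Nhu and Son also prove that
$G_\pm$ are Bouligand generalized derivatives of $S$ (for $G_+$, when
$\bar w\ne w_b$), and that strong stationarity implies B-stationarity
\cite[Prop.~3.9 and Thm.~2.6(a)]{NS}. These are separate statements, which we
have neither used nor reproved.

\section*{Appendix}

The following fact is well known; compare the appendix of \cite{NS}.

\begin{lemmaA}
Let $\varphi\in H^1(\Omega)$ satisfy $-\Delta\varphi=f$ weakly in $\Omega$,
where $f\in L^2(\Omega)$. Then $f=0$ a.e. in $\{\varphi=0\}$.
\end{lemmaA}

\begin{proof}
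By interior regularity \cite[Thm.~8.8]{GT}, $\varphi\in H^2_{\rm loc}(\Omega)$
and $-\Delta\varphi=f$ a.e. The gradient of a function in
$W^{1,1}_{\rm loc}(\Omega)$ vanishes a.e. on each of its level sets
\cite[Lem.~7.7]{GT}. Applying this to $\varphi$ and then to $\partial_i\varphi$,
we find $\partial_i\varphi=0$ and $\partial_i^2\varphi=0$ a.e. in
$\{\varphi=0\}$ for $i=1,2$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Barbu}
V.~Barbu, \emph{Optimal Control of Variational Inequalities}, Research Notes in
Mathematics 100, Pitman, Boston, 1984.

\bibitem{Betz}
L.~Betz, \emph{Strong stationarity for a highly nonsmooth optimization problem
with control constraints}, Math. Control Relat. Fields \textbf{13} (2023).

\bibitem{CCMW}
C.~Christof, C.~Clason, C.~Meyer, and S.~Walther, \emph{Optimal control of a
non-smooth semilinear elliptic equation}, Math. Control Relat. Fields
\textbf{8} (2018), 247--276.

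\bibitem{Demyanov}
V.~F. Demyanov, \emph{Quasidifferentiable functions: necessary conditions and
descent directions}, Working Paper WP-83-64, IIASA, Laxenburg, 1983.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of
Second Order}, Classics in Mathematics, Springer, Berlin, 2001.

\bibitem{HW}
F.~Harder and G.~Wachsmuth, \emph{M-stationarity for a class of MPCCs in
Lebesgue spaces}, arXiv:2110.11693, 2021.

\bibitem{NS}
V.~H. Nhu and N.~H. Son, \emph{Optimality conditions in terms of Bouligand
generalized differentials for a nonsmooth semilinear elliptic optimal control
problem with distributed and boundary control pointwise constraints},
arXiv:2311.15669, 2023.

\bibitem{Pshenichnyi}
B.~N. Pshenichnyi, \emph{Convex Analysis and Extremal Problems} (in Russian),
Nauka, Moscow, 1980.

\bibitem{Troltzsch}
F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory,
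Methods and Applications}, Graduate Studies in Mathematics 112, American
Mathematical Society, Providence, RI, 2010.

\bibitem{Wachsmuth}
G.~Wachsmuth, \emph{Strong stationarity for optimal control of the obstacle
problem with control constraints}, SIAM J. Optim. \textbf{24} (2014),
1914--1932.

\end{thebibliography}

\end{document}
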